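# Deterministic Approximation of Best Response Processes: Almost Everywhere Uniqueness and Logarithmic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the best response dynamic predicts, over a fixed time span, the behavior of populations of $N$ exact optimizers, with one population for each player of a finite game. If no player has two strategies that always give her equal payoffs, then from almost every initial state the dynamic has a unique solution, and the stochastic process follows it with error of order at most $N^{-1/2}$. Averaged over initial states, the error is at most a negative power of $\log N$, and in a $4\times4$ game it is also at least such a power. The worst initial states can be far worse. For every $k$ we construct an open set of two-player zero-sum games in which solutions are unique from every state and the error vanishes uniformly, but no faster than the reciprocal of the $k$-fold iterated logarithm of $N$. For $k=1$ this set contains Rock-Paper-Scissors.

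## 1. Introduction

Deterministic evolutionary dynamics are meant to describe large finite populations. When the mean dynamic is Lipschitz continuous, this interpretation is justified by Kurtz (1970) and Benaïm and Weibull (2003). One solution starts from each state, and over a finite time span the stochastic process stays within a distance of order $N^{-1/2}$ of it, uniformly in the initial state.

Exact optimization leads instead to a differential inclusion, the best response dynamic of Gilboa and Matsui (1991) and Hofbauer (1995). Building on Benaïm et al. (2005), Roth and Sandholm (2013) prove that sample paths are likely to lie near some solution of such an inclusion; see also Gorodeisky (2009) and Bianchi et al. (2019). Two questions remain. The first, which Roth and Sandholm explore through examples, is which solution the population follows. The second is how large the population must be, since their proof replaces Grönwall's inequality with compactness and gives no rate. Gast and Gaujal (2012) obtain polynomial rates under a one-sided Lipschitz condition, but this condition already fails in Matching Pennies.

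We address both questions for finite games with one population per player. Our first result assumes only that no player has two strategies with identical payoff functions. It shows that from almost every initial state there is just one solution, and that an exponential estimate like that of Benaïm and Weibull holds there. The constants are controlled well enough to bound the error, averaged over initial states, by a negative power of $\log N$.

Our other results show that the approximation really can be this slow, and slower. In a $4\times4$ game, the average error is at least a negative power of $\log N$. In an open set of zero-sum games, where solutions are unique from every state, accuracy $\varepsilon$ from all initial states requires a population whose size is a tower of exponentials in $1/\varepsilon$. The height of the tower grows linearly with the number of strategies. Even Rock-Paper-Scissors requires a population exponential in $1/\varepsilon$. These lower bounds compare the process with the solution from its own initial state, as the classical theorems do.

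Uniqueness from almost every state is sometimes stated as a known fact (e.g., Biggar and Papadimitriou (2026)). The proofs we know of cover generic zero-sum games (van Strien (2011)) and generic potential games (Swenson et al. (2018)). Like the latter, we use the divergence of the dynamic, which we combine with Aizenman's (1978) argument that incompressible flows avoid sets of codimension two. Ambrosio (2004) and Crippa and De Lellis (2008) obtain related uniqueness results and logarithmic estimates for Lagrangian flows of rough vector fields. Chaos under the best response dynamic is studied by van Strien and Sparrow (2011) and Ostrovski and van Strien (2011). Our $4\times4$ example uses invariant cones in the manner of Wojtkowski (1981).

Section 2 defines the model and Section 3 states the results. Section 4 explains how two-player games amplify small errors and presents two examples. Section 5 contains the proofs.

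## 2. Definitions

### 2.1 Games and the best response dynamic

Consider a finite game in which player $p$ has $n^p\ge2$ strategies. Let $X$ be the product of the players' simplices, $d=\sum_p(n^p-1)$ its dimension, $TX$ its tangent space, and $\mathrm{vol}$ its normalized Lebesgue measure. The vertex corresponding to a pure profile $a$ is $e_a$.

The payoff $F^p_i(x)$ to strategy $i$ of player $p$ is multilinear in the opponents' components of $x$ and does not depend on $x^p$. The game is *polymatrix* if these functions are affine, as they are when there are two players. It *has no twins* if $F^p_i$ and $F^p_j$ are distinct functions whenever $i\ne j$.

Let $B(x)=\prod_pB^p(x)$ be the set of mixed best response profiles. The *best response dynamic* is
$$\dot x\in B(x)-x. \tag{BR}$$
We write $\mathcal S_x$ for the nonempty set of absolutely continuous solutions $\mathbf x\colon\mathbb R_+\to X$ with $\mathbf x(0)=x$. The set of all solutions is compact under locally uniform convergence (Aubin and Cellina (1984)).

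### 2.2 Best response processes

Each player is represented by $N$ agents, who receive revision opportunities from independent rate 1 Poisson processes. At state $x$, a revising agent in population $p$ who plays $i$ draws a new strategy from a distribution $\sigma^p_i(x)\in B^p(x)$. The tie-breaking rule $\sigma$ is arbitrary. This defines a Markov process $\mathbf X^N$ on the grid $\mathcal X^N$ of states with coordinates in $\frac1N\mathbb Z$.

Fix a horizon $T>0$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the game and on $T$, but not on $N$ or $\sigma$. We have
$$\mathbf X^N(t)=\mathbf X^N(0)+\int_0^t\big(b(s)-\mathbf X^N(s)\big)\,ds+M^N(t),\qquad b(s)\in B(\mathbf X^N(s)), \tag{1}$$
where $M^N$ is a martingale with jumps of size $O(1/N)$ occurring at rate $O(N)$. The usual exponential martingale inequality gives
$$\mathbb P\Big(\sup_{t\le T}|M^N(t)|>\varepsilon\Big)\le Ce^{-cN\varepsilon^2}\qquad(0<\varepsilon\le1). \tag{2}$$

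When $\mathbf X^N(0)=y$, the *approximation error* is
$$\mathrm{Err}^N=\inf_{\mathbf x\in\mathcal S_y}\ \sup_{t\le T}|\mathbf X^N(t)-\mathbf x(t)|.$$
The *mean error* $\bar e_N$ and the *maximal error* $e^*_N$ are the average and the maximum of $\mathbb E_y\mathrm{Err}^N$ over $y\in\mathcal X^N$.

## 3. Results

### 3.1 Typical initial states

**Theorem 3.1.** *Consider a finite game with no twins.*

*(i) For almost every $x\in X$, (BR) has exactly one solution $\mathbf x$ from $x$. On bounded time intervals, the best response along $\mathbf x$ is unique except at finitely many times.*

*(ii) There is a $\beta\ge1$, equal to 1 for polymatrix games, with the following property. For each $r\in(0,1)$ there is a closed set $G_r\subset X$ with $\mathrm{vol}(G_r)\ge1-Cr$, from whose points solutions are unique on $[0,T]$, such that for $x\in G_r$, $y\in\mathcal X^N$, and $0<\varepsilon\le1$,*
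$$\mathbb P_y\Big(\sup_{t\le T}|\mathbf X^N(t)-\mathbf x(t)|>\exp(Cr^{-\beta})\,\big(|y-x|+\varepsilon\big)\Big)\le Ce^{-cN\varepsilon^2}.$$

*(iii) For $N\ge2$, $\bar e_N\le C(\log N)^{-1/\beta}$.*

Thus for almost every $x$, a process started within $O(N^{-1/2})$ of $x$ follows the unique solution from $x$, with an error that is $O(N^{-1/2})$ in probability.

*Remark 3.2.* It matters that a population's payoffs do not depend on its own state. In Zeeman's single-population game (Roth and Sandholm (2013, Example 4.10)), an open set of states leads in finite time to an equilibrium at which solutions branch. ◆

The logarithm in part (iii) cannot be removed.

**Theorem 3.3.** *In the $4\times4$ game of Example 4.3, for every $T>0$ and all large $N$, a fraction at least $c(\log N)^{-6}$ of the states $y\in\mathcal X^N$ satisfy*
$$\mathbb P_y\big(\mathrm{Err}^N\ge c(\log N)^{-6}\big)\ge\tfrac13.$$
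*Consequently $c(\log N)^{-12}\le\bar e_N\le C(\log N)^{-1}$.*

### 3.2 Worst initial states

Call a two-player zero-sum game *nondegenerate* if every submatrix of its payoff matrix, including the matrix itself, defines a game with a unique equilibrium. Matrix games of a given size with a unique equilibrium form an open dense set (Bohnenblust et al. (1950)), so nondegenerate games do too. The next proposition combines the Lyapunov computation of Hofbauer (1995) and Harris (1998) with the theorem of Roth and Sandholm.

**Proposition 3.4.** *In a nondegenerate zero-sum game, (BR) has a unique solution from every state, and $e^*_N\to0$.*

Let $\log^{(k)}$ denote the $k$-fold iterate of the logarithm.

**Theorem 3.5.** *For each $k\ge1$ there are an $n\le3k+6$ and a nonempty open set of nondegenerate $n\times n$ zero-sum games with the following property. For every game in this set, every $T>0$, and all large $N$, some $y\in\mathcal X^N$ satisfies*
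$$\mathbb P_y\Big(\mathrm{Err}^N\ge\frac{c}{\log^{(k)}N}\Big)\ge\frac13 .$$
*In particular, $e^*_N\ge c/\log^{(k)}N$. For $k=1$ one can take $n=3$, with the set containing Rock-Paper-Scissors.*

In these games, a large $N$ can achieve $e^*_N\le\varepsilon$ only if $N\ge\exp\exp\cdots\exp(c/\varepsilon)$, with $k$ exponentials.

*Remark 3.6.* We do not determine the exact exponent in Theorem 3.3, and we give no quantitative upper bound on $e_N^*$. Our lower bounds leave open how closely a sample path can be shadowed by a solution whose initial state is chosen after the path is observed. ◆

## 4. Amplification in Two-Player Games

### 4.1 Regular solutions

Consider a two-player game. Put $s=e^t$ and $q(s)=s\,\mathbf x(\log s)$, and let a prime denote $d/ds$. Then (BR) becomes $q'\in B(q/s)$. The *cumulative payoff* $U^p(q)=sF^p(q/s)$ is a linear function of the opponent's component of $q$, and each player chooses among the largest entries of $U^p(q)$. The *gap* of a strategy is the amount by which its entry falls short of the largest.

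**Definition 4.1.** A solution is *regular through $n$ switches* if there are times $1=s_0<s_1<\dots<s_n$ and pure profiles $a_0,\dots,a_n$ such that

(i) $a_0$ is the unique best response at $s_0$, and $a_i$ is the unique best response on $(s_i,s_{i+1})$ for $i<n$;

(ii) for $i\ge1$, the profiles $a_{i-1}$ and $a_i$ differ in one player's strategy, and they are the only pure best response profiles at $s_i$.

Numbers $\gamma_0,\dots,\gamma_n\in(0,1]$ are *clearances* if every nonzero gap at $s_i$ is at least $\gamma_i$.

At the $i$th switch, let $g_i(q)$ be the cumulative payoff of the abandoned strategy minus that of the adopted one. It does not depend on the switching player's component of $q$. Hence it falls at the same rate $\nu_i=-g_i(e_{a_{i-1}})=-g_i(e_{a_i})>0$ before and after the switch. Define linear maps on $TX$ by
$$S_i\delta=\delta+\frac{g_i(\delta)}{\nu_i}\,(e_{a_{i-1}}-e_{a_i}),\qquad D_i=S_i\cdots S_1,\qquad D_0=I. \tag{3}$$
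The *shear* $S_i$ is the usual saltation matrix: a displacement $\delta$ delays the switch by $g_i(\delta)/\nu_i$. A given game has only finitely many shears.

The next result reduces both lower bounds to deterministic estimates. Moving one agent barely changes the law of the process at later times, so if it changes the solution appreciably, one of the two predictions must be poor.

**Proposition 4.2.** *Fix a two-player game, $T$, and $\eta>0$. There are $c_0,c,C>0$ for which the following holds. Suppose that a solution from a state $x$ with all coordinates at least $\eta$ is regular through $n\ge1$ switches, that $s_n+\gamma_n\le e^T$, and that*
$$\|D_i\|\le c_0N\gamma_i\qquad(0\le i\le n). \tag{4}$$
*Then some $y\in\mathcal X^N$ with $|y-x|\le C/N$ satisfies $\mathbb P_y(\mathrm{Err}^N\ge c\|D_n\|/N)\ge\frac13$.*

### 4.2 Two examples

*Example 4.3. Forced Matching Pennies.* Player 1 chooses $(i_1,i_2)\in\{\pm1\}^2$ and player 2 chooses $(j_1,j_2)\in\{\pm1\}^2$. Their payoffs are
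$$i_1j_1+i_2\big(j_2+\tfrac45\big)\qquad\text{and}\qquad-i_1j_1-j_2\big(i_2+\tfrac12i_1\big).$$
The game has no twins. Let $z,w,u,v$ be $s$ times the population means of $i_1$, $j_1$, $i_2+\frac12i_1$, and $j_2+\frac45$. Then
$$z'=\operatorname{sgn}w,\qquad w'=-\operatorname{sgn}z,\qquad u'=\operatorname{sgn}v+\tfrac12z',\qquad v'=\tfrac45-\operatorname{sgn}u. \tag{5}$$
The amplitude $\rho=|z|+|w|$ is constant, and $z$ is a triangular wave of period $4\rho$. It forces a second oscillator $(u,v)$. We will show that the forced motion separates nearby solutions at a rate that is unbounded as the amplitudes shrink. ◆

*Example 4.4. Rock-Paper-Scissors.* Let $R$ be the $3\times3$ matrix with $Re_j=e_{j+1}-e_{j-1}$, indices modulo 3. This zero-sum game is nondegenerate. Indeed, entries in each row and column are distinct. Each $2\times2$ submatrix has either strictly dominant strategies or no saddle point. The $2\times3$ and $3\times2$ submatrices reduce to these by strict dominance, and $R$ has a unique equilibrium.

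Describe a player who uses strategy $i$ by the pair of gaps of $i+1$ and $i-1$. This pair has velocity $(2,1)$ while she wins, $(-1,-2)$ while she loses, and $(-1,1)$ during a draw. At $(0,g)$ she steps forward to $i+1$, and her pair becomes $(g,0)$. At $(g,0)$, reached while losing, she steps back to $i-1$, and her pair becomes $(0,g)$.

Suppose that player 1 is winning with gaps $(w,0)$ and that player 2 has gaps $(u,4v)$, where $(w,u,v)$ is near $(1,6,1)$. The next six phases end as follows.

| Duration | Switch | Player 1's gaps | Player 2's gaps | Values at $(1,6,1)$ |
|---|---|---|---|---|
| $2v$ | 2 back | $(w+4v,\,2v)$ | $(0,\,u-2v)$ | $(5,2),(0,4)$ |
| $v$ | 1 back | $(0,\,w+3v)$ | $(2v,\,u-v)$ | $(0,4),(2,5)$ |
| $2v$ | 2 forward | $(4v,\,w+5v)$ | $(u-5v,\,0)$ | $(4,6),(1,0)$ |
| $u-5v$ | 2 forward | $(9v-u,\,w+u)$ | $(u-5v,\,0)$ | $(3,7),(1,0)$ |
| $9v-u$ | 1 forward | $(w+3u-18v,\,0)$ | $(13v-u,\,9v-u)$ | $(1,0),(7,3)$ |
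| $w+3u-18v$ | 1 forward | $(w+3u-18v,\,0)$ | $(31v-4u-w,\,w+2u-9v)$ | $(1,0),(6,4)$ |

Both strategies have now advanced by one, and $(w,u,v)$ has been multiplied by
$$P=\begin{pmatrix}1&3&-18\\-1&-4&31\\ \frac14&\frac12&-\frac94\end{pmatrix},\qquad\det(\lambda I-P)=(\lambda-1)\big(\lambda^2+\tfrac{25}4\lambda+1\big).$$
The fixed vector $(1,6,1)$ thus gives a regular periodic motion of the cumulative payoffs in $E=(\mathbb R^3/\mathbb R\mathbf 1)^2$. We regard six repetitions of the table as one period, of length 60. The return map $P^6$ has three distinct positive eigenvalues, the middle one being 1.

This orbit persists in every zero-sum game near $R$. The return map along the same sequence of profiles is still linear, and it has an eigenvalue near 1 whose eigenvector follows that sequence regularly. If $(x^1_*,x^2_*)$ is the interior equilibrium, the function $\sum_p(\max_iU^p_i-x^p_*\cdot U^p)$ is positive on $E\setminus\{0\}$, homogeneous of degree one, and constant along solutions. So the eigenvalue equals 1.

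Take a base point in the middle of the first phase, and let $M$ be the derivative there of the flow on $E$ over one period. It fixes the velocity vector, and modulo that vector it is conjugate to the return map. Hence $M$ has a simple eigenvalue $\lambda>1$ that exceeds all the others in modulus. The orbit and $M$ depend continuously on the game. ◆

At amplitude $1/m$, this orbit completes $m$ periods in a fixed time and multiplies small errors by $\lambda^m$. It can therefore turn an error $\delta$ into one of order $1/\log(1/\delta)$. To prove Theorem 3.5, we arrange for play to pass through $k$ copies of Rock-Paper-Scissors in turn, each amplifying the error left by the one before.

## 5. Proofs

### 5.1 Proof of Theorem 3.1

Identify the affine hull of $X$ with $\mathbb R^d$ by deleting one coordinate of each $x^p$. Each difference $F^p_i-F^p_j$ with $i\ne j$ is a nonzero polynomial not involving $x^p$. Let $h_1,h_2,\dots$ be the finitely many nonconstant irreducible real factors of these polynomials, listed once up to scalar multiples. For a pure profile $a$, put
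$$\psi_{k,a}(x)=\nabla h_k(x)\cdot(e_a-x).$$
The key observation is that the speed at which the state crosses $\{h_k=0\}$ is the same on both sides.

**Lemma 5.1.** *Let $O\subset X$ be connected, suppose that no $h_l$ with $l\ne k$ vanishes on $O$, and let $a$ be a pure best response at some point of $O$. Then $\nabla h_k(y)\cdot(b-y)=\psi_{k,a}(y)$ for all $y\in O$ and $b\in B(y)$.*

*Proof.* If $h_k$ involves $x^p$, it divides none of player $p$'s payoff differences. These then have no zeros on $O$, so $b^p$ puts all its mass on $a^p$. The other components of $b$ do not enter the product. ∎

Let $\Sigma=\bigcup_k\{h_k=0\}$. Let $Z$ be the union of the sets $\{h_k=h_l=0\}$ with $k\ne l$ and the sets $\{h_k=\psi_{k,a}=0\}$ for which $h_k$ does not divide $\psi_{k,a}$. Each of these pairs of polynomials is coprime, so $Z$ has codimension at least two.

The $r$-neighborhood of a real algebraic set of codimension at least $j$ meets a fixed ball in volume $O(r^j)$ (Wongkew (1993)). So the $r$-neighborhoods of $\Sigma$ and $Z$ have volumes at most $Cr$ and $Cr^2$ in $X$.

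Let $G_r$ be the set of $x\in X$ such that $\operatorname{dist}(x,\Sigma)\ge r$ and *some* $\mathbf x\in\mathcal S_x$ satisfies $\operatorname{dist}(\mathbf x(t),Z)\ge r$ on $[0,T]$. This set is closed because the set of solutions is compact.

**Lemma 5.2.** $\mathrm{vol}(G_r)\ge1-Cr$.

*Proof.* In (BR), replace $B^p(x)$ by the logit choice probabilities proportional to $\exp(jF^p_i(x))$, where $j\in\mathbb N$. These do not depend on $x^p$, so the resulting smooth vector field has divergence $-d$. Its flow $\phi^j_t$ maps $X$ into itself and satisfies $\mathrm{vol}\{x:\phi^j_t(x)\in A\}\le e^{dt}\,\mathrm{vol}(A)$ for Borel sets $A\subset X$.

A trajectory that comes within $r$ of $Z$ by time $T$ spends time at least $cr$ within $2r$ of $Z$ by time $T+1$. By Fubini's theorem, the initial states of such trajectories have volume at most $Cr^2/(cr)$, uniformly in $j$.

Hence the states whose trajectories stay at distance at least $r$ from $Z$ for infinitely many $j$ have volume at least $1-Cr$. Locally uniform limits of logit trajectories as $j\to\infty$ solve (BR), by the convergence theorem for upper semicontinuous convex-valued inclusions (Aubin and Cellina (1984, Theorem 1.4.1)). Removing the $r$-neighborhood of $\Sigma$ completes the proof. ∎

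**Lemma 5.3.** *There is a $\beta\ge1$, equal to 1 for polymatrix games, for which the following holds. Let $x\in G_r$, with $\mathbf x$ as in the definition of $G_r$. Suppose that a measurable path $\mathbf y\colon[0,T]\to X$ satisfies*
$$\mathbf y(t)=x+\int_0^t(b(s)-\mathbf y(s))\,ds+\xi(t),\qquad b(s)\in B(\mathbf y(s)),\qquad|\xi(t)|\le\delta .$$
*Then $\sup_{t\le T}|\mathbf y(t)-\mathbf x(t)|\le\exp(Cr^{-\beta})\,\delta$. Moreover, $\mathbf x$ meets $\Sigma$ at finitely many times in $[0,T]$.*

*Proof.* By the Łojasiewicz inequality (Bochnak et al. (1998, Corollary 2.6.7)), for any polynomials $f,g$ the function $\max(|f|,|g|)$ is bounded below on $X$ by a constant times a power of $\min(1,\operatorname{dist}(\cdot,\{f=g=0\}))$. So there are $\theta=cr^{\beta_0}$ and $\vartheta\in[\theta,1]$ such that

(a) $|h_k(x)|\ge\theta$ for all $k$;

(b) at each $t\le T$, at most one $k$ has $|h_k(\mathbf x(t))|<\theta$;

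(c) for such $t$ and $k$, $|\psi_{k,a}(\mathbf x(t))|\ge\vartheta$ unless $h_k$ divides $\psi_{k,a}$.

In general we take $\vartheta=\theta$. In a polymatrix game the $h_k$ are affine and $\psi_{k,a}=h_k(e_a)-h_k$, so we can take $\beta_0=1$ and $\vartheta=c$.

Choose $C_1$ so that $|\psi_{k,a}|\le C_1|h_k|$ on $X$ whenever $h_k$ divides $\psi_{k,a}$. Fix $t_0\le T$. Call $t_0$ *critical* if $|h_k(\mathbf x(t_0))|<\theta e^{-C_1T}$ for some $k$, and in that case let $a$ be a pure best response at $\mathbf x(t_0)$.

We claim that $h_k$ then does not divide $\psi_{k,a}$. By (a), there is a last time $t_1<t_0$ with $|h_k(\mathbf x(t_1))|=\theta$. By (b) and Lemma 5.1, $\frac d{dt}h_k(\mathbf x)=\psi_{k,a}(\mathbf x)$ on $(t_1,t_0)$. Divisibility would give $|h_k(\mathbf x(t_0))|\ge\theta e^{-C_1T}$, a contradiction.

Let $O$ be the ball in $X$ of radius $c_1\theta$ about $\mathbf x(t_0)$, with $c_1$ small. If $t_0$ is not critical, no $h_l$ vanishes on $O$. If it is critical, no $h_l$ with $l\ne k$ vanishes on $O$, and $|\psi_{k,a}|\ge\vartheta/2$ on $O$.

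Put $\tau=c_2\theta$ with $c_2$ small, and suppose that
$$\Delta_0:=|\mathbf y(t_0)-\mathbf x(t_0)|+\delta\le\tau .$$
Then both paths stay in $O$ during $I=[t_0,t_0+\tau]\cap[0,T]$. Let $\Delta=\sup_I|\mathbf y-\mathbf x|$. If $t_0$ is not critical, the two paths use the same best response throughout $I$.

Suppose that $t_0$ is critical. The path $\mathbf y-\xi$ is absolutely continuous, and Lemma 5.1 gives
$$\tfrac d{dt}\big[h_k(\mathbf y-\xi)-h_k(\mathbf x)\big]=\psi_{k,a}(\mathbf y)-\psi_{k,a}(\mathbf x)+O(\delta).$$
Thus $|h_k(\mathbf y)-h_k(\mathbf x)|\le C(\Delta_0+\tau\Delta)$ on $I$. The best responses can differ only when $|h_k(\mathbf x)|$ is at most this bound. Since $h_k(\mathbf x)$ is monotone with speed at least $\vartheta/2$, this occurs for a total time at most $C(\Delta_0+\tau\Delta)/\vartheta$.

In both cases, subtracting the integral equations gives
$$\Delta\le C\Delta_0/\vartheta+C(\tau/\vartheta)\Delta .$$
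Since $\tau/\vartheta\le c_2$, a small $c_2$ yields $\Delta+\delta\le C\Delta_0/\vartheta$.

Now iterate over $\lceil T/\tau\rceil$ intervals. With $L=2(C/\vartheta)^{\lceil T/\tau\rceil}$, we obtain $\sup_{t\le T}|\mathbf y-\mathbf x|\le L\delta$ whenever $L\delta\le\tau$. Otherwise the supremum is at most $\operatorname{diam}X\le CL\delta/\tau$. This proves the estimate, with $\beta=\beta_0+1$ in general and $\beta=1$ for polymatrix games. Finally, $\mathbf x$ meets $\Sigma$ at most once in each interval. ∎

Taking $\delta=0$ shows that solutions from $G_r$ are unique on $[0,T]$. Letting $r\to0$ and then $T\to\infty$ along sequences proves (i). Part (ii) follows from (1), (2), and Lemma 5.3 with $\xi=y-x+M^N$.

For (iii), take $N$ large and choose $r$ so that $\exp(Cr^{-\beta})=N^{1/4}$. The balls in $X$ of radius $1/(3N)$ about grid states are disjoint, and each has volume at least $c/|\mathcal X^N|$. So all but a fraction $Cr$ of the grid states $y$ lie within $1/N$ of some $x\in G_r$. For these $y$, apply Lemma 5.3 both to the process and to a solution from $y$. Since $\mathbb E\sup_{t\le T}|M^N|\le CN^{-1/2}$, we get $\mathbb E_y\mathrm{Err}^N\le CN^{-1/4}$. Hence
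$$\bar e_N\le Cr+CN^{-1/4}\le C(\log N)^{-1/\beta}.\qquad∎$$

### 5.2 Proof of Proposition 4.2

We first describe the solutions from states $x+\delta\in X$ with $|\delta|\le C/N$. Put $\tilde s_0=1$ and
$$\tilde s_i=s_i+g_i(D_{i-1}\delta)/\nu_i\quad(i\ge1),\qquad\tilde q_i=q(s_i)+(\tilde s_i-s_i)e_{a_i}+D_i\delta\quad(i\ge0).$$
By (3), $g_i(D_i\delta)=g_i(D_{i-1}\delta)$, and
$$g_i(\tilde q_i)=0,\qquad\tilde q_{i+1}=\tilde q_i+(\tilde s_{i+1}-\tilde s_i)e_{a_i}.$$
By (4), $|\tilde q_i-q(s_i)|+|\tilde s_i-s_i|\le C|D_i\delta|\le Cc_0\gamma_i$. So if $c_0$ is small, the best responses at $\tilde q_i$ are those at $q(s_i)$.

In particular $g_{i+1}(\tilde q_i)>0$, so that $\tilde s_{i+1}>\tilde s_i$. By linearity, $a_i$ is the unique best response in the interior of the segment from $\tilde q_i$ to $\tilde q_{i+1}$. These segments therefore form a regular solution $\tilde q$ from $x+\delta$. It is the only solution, because near a switch the opponent's best response is unique, so that $g_i$ falls at rate $\nu_i$ along any solution.

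After their last switches, both $q$ and $\tilde q$ follow $a_n$ for a time at least $c\gamma_n$. If $c_0$ is small, there is thus a time $s^*\in(s_n,s_n+\gamma_n]$, independent of $\delta$, with
$$\tilde q(s^*)=q(s^*)+D_n\delta .$$

Let $y_0$ be a grid state nearest to $x$. Single-agent changes span $TX$, so some grid state $y_1$, differing from $y_0$ in one agent's strategy, has $|D_n(y_1-y_0)|\ge c\|D_n\|/N$. The solutions from $y_0$ and $y_1$ are unique up to time $t^*=\log s^*\le T$. At that time they are at distance at least $2\varepsilon$, where $\varepsilon=c\|D_n\|/N$.

We next compare the processes from $y_0$ and $y_1$. Put $t_0=c_1\gamma_0$, with $c_1$ so small that $t_0\le\log s_1$ and that $a_0$ remains the unique best response as long as each population has had at most $2Nt_0$ revision opportunities. Condition (4) for $i=0$ gives $N\gamma_0\ge1/c_0$. So by reducing $c_0$ we can make $Nt_0$ as large as we like.

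With probability close to one, each process then agrees until $t_0$ with the process in which all revising agents follow $a_0$. In that process, the numbers of agents using the other strategies at time $t_0$ are independent and $\mathrm{binomial}(Ny^p_i,e^{-t_0})$, where $y$ is the initial state.

By unimodality, changing the number of trials by one changes a binomial law in total variation by at most its largest atom. Here that atom is $O((N\eta t_0)^{-1/2})$. So for small $c_0$, the two laws of $\mathbf X^N(t_0)$ are within $\frac13$ in total variation. By the Markov property, so are the two laws of $\mathbf X^N(t^*)$.

The open $\varepsilon$-balls about the two predictions at time $t^*$ are disjoint. The probabilities that the two processes miss their respective balls therefore sum to at least $\frac23$. ∎

### 5.3 Proof of Theorem 3.3

*Step 1: The return map.* Fix the wave $z$ in (5), with amplitude $\rho>0$. A *cycle* of $(u,v)$ begins at a time $\tau_0$ when $u$ crosses zero upward, with $v=V_0>0$. Then $u$ crosses downward at $\tau_1$, with $v=-V_1$, and upward again at $\tau_2$, with $v=V_2$. Write $z_i=z(\tau_i)$. Integrating (5) gives
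$$
\begin{aligned}
V_1-\tfrac1{10}z_1&=V_0-\tfrac1{10}z_0=:W_0,&\qquad\tau_1-\tfrac12z_1&=\tau_0+\tfrac12z_0+10W_0,\\
V_2+\tfrac9{10}z_2&=V_1+\tfrac9{10}z_1=:W_1,&\qquad\tau_2+\tfrac12z_2&=\tau_1-\tfrac12z_1+\tfrac{10}9W_1 .
\end{aligned}\tag{6}
$$
The functions $\tau\pm\frac12z(\tau)$ are increasing, and each line of (6) preserves area in the coordinates displayed. So the map $(\tau_0,V_0)\mapsto(\tau_2,V_2)$ preserves the measure
$$\mu=\big(1+\tfrac12z'(\tau)\big)\,d\tau\,dV.$$
The same formulas define a $\mu$-preserving bijection of the torus $(\mathbb R/4\rho\mathbb Z)\times(\mathbb R/18\rho\mathbb Z)$.

Call a cycle *active* if $z'(\tau_1)\ne z'(\tau_2)$. Under normalized $\mu$ on the torus, $\tau_2+\frac12z_2$ is uniform modulo $4\rho$ given $\tau_1$. Each value of $z'(\tau_2)$ thus has conditional probability at least $\frac14$, and so a cycle is active with probability at least $\frac14$. By invariance, for every $m$, the probability that at least $m/8$ of the first $m$ cycles are active is at least $\frac18$.

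*Step 2: Active cycles expand.* Along a regular solution, apply the shears to a displacement with $\delta z=\delta w=0$. Switches at zeros of $z$ and $w$ leave it unchanged. At a zero of $u$, $\delta v$ decreases by $2\,\delta u/|u'|$. At a zero of $v$, $\delta u$ increases by $2\,\delta v/|v'|$, where $|v'|/2$ equals $\frac1{10}$ if $u>0$ and $\frac9{10}$ if $u<0$.

Let $X_j$ be the value of $\delta u$ at the downward crossing of cycle $j$, and let $Y_j$ be the value of $-\delta u$ at the upward crossing that ends it. Eliminating $\delta v$ gives
$$\tfrac1{10}Y_{j-1}+\tfrac9{10}Y_j=\alpha_jX_j,\qquad\tfrac9{10}X_j+\tfrac1{10}X_{j+1}=\hat\alpha_jY_j .$$
Here $\alpha_j,\hat\alpha_j\in\{\frac13,3\}$ are the values of $2/|u'|-1$ at the two crossings. Since $|u'|=1-\frac12z'$ at the first and $|u'|=1+\frac12z'$ at the second, the cycle is active exactly when $\alpha_j=\hat\alpha_j$.

With $\zeta_j=Y_{j-1}/X_j$, the recursion becomes
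$$\frac{X_{j+1}}{X_j}=\frac{\chi_j}9,\qquad\zeta_{j+1}=\frac{10\alpha_j-\zeta_j}{\chi_j},\qquad\chi_j=100\alpha_j\hat\alpha_j-81-10\hat\alpha_j\zeta_j .$$
Let $J_0=[-\frac13,\frac13]$ and $J_1=[1,3]$. Checking endpoints gives the following table.

| $(\alpha_j,\hat\alpha_j)$ | $\zeta_j$ lies in | $\chi_j$ | $\zeta_{j+1}$ lies in |
|---|---|---|---|
| $(3,\frac13)$ | $J_0\cup J_1$ | $\ge9$ | $J_1$ |
| $(\frac13,3)$ | $J_0$ | $\ge9$ | $J_0$ |
| $(\frac13,3)$ | $J_1$ | $\le-11$ | $J_0$ |
| $(3,3)$ | $J_0\cup J_1$ | $\ge729$ | $J_0$ |
| $(\frac13,\frac13)$ | $J_0\cup J_1$ | $\le-68$ | $J_0$ |

Start the first cycle with $\delta u=0$ and $\delta v=1$, so that $\zeta_1=0$ and $X_1=10$. Then $|X_j|$ never decreases, and it is multiplied by at least 7 in each active cycle.

*Step 3: Counting initial states.* Let $m=\lceil16\log N\rceil$ and $\omega=\kappa/m$, where $\kappa>0$ is small. Consider initial values $(z,w)$ with $\omega/(4m)\le\rho\le\omega/(2m)$. They form a set of area at least $cm^{-4}$.

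For each of them, consider first upward crossings $(\tau_0,V_0)\in(1,1+\omega)\times(2\omega,3\omega)$. These correspond to the initial values
$$u(1)=1+\tfrac12z(1)-\tau_0-\tfrac12z(\tau_0)<0,\qquad v(1)=V_0-\tfrac95(\tau_0-1)>0,$$
and this correspondence carries $\mu$ to area. For large $N$, most of the rectangle is tiled by fundamental domains of the torus. By Step 1, a set of initial values $(u,v)$ of area at least $cm^{-2}$ has at least $m/8$ active cycles among the first $m$.

By (6), $V$ changes by at most $2\rho$ per cycle, so it stays below $5\omega$ during the first $m+1$ cycles. These cycles end by time $1+O(m\omega)$, which is less than $(1+e^T)/2$ if $\kappa$ is small.

The map $x\mapsto(z,w,u,v)$ at $s=1$ is affine of rank four and vanishes at an interior state. So for a fixed $\eta>0$, the initial values just found arise from a set of states with all coordinates at least $\eta$ and with volume at least $cm^{-6}$. Take $r=c_1m^{-6}$, with $c_1$ so small that at least half of this set lies in $G_r$.

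For a state in this half, properties (a) and (b) in the proof of Lemma 5.3 show that the solution is regular, with common clearance $\gamma=cr$. By Step 2, some $D_i$ has norm at least $c\,7^{m/8}\ge N$.

Let $C_S$ bound the norms of the shears, and let $n$ be the first index with $\|D_n\|>c_0N\gamma/C_S$. Then (4) holds, and Proposition 4.2 gives a grid state $y$ within $C/N$ with $\mathbb P_y(\mathrm{Err}^N\ge cr)\ge\frac13$. The balls of radius $C/N$ about these grid states cover a set of volume at least $cm^{-6}$, so they make up a fraction at least $cm^{-6}$ of $\mathcal X^N$. The upper bound on $\bar e_N$ is Theorem 3.1(iii). ∎

### 5.4 Proof of Proposition 3.4

Let $A$ be the payoff matrix, and let $I$ and $J$ be the sets of pure best responses at the initial state. For a short time, every solution uses only strategies in $I$ and $J$. Writing $q'=(b^1,b^2)$, we have almost everywhere
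$$\frac d{ds}\Big[\max_{i\in I}(Aq^2)_i-\min_{j\in J}(A^\top q^1)_j\Big]=b^1\cdot Ab^2-b^1\cdot Ab^2=0 .$$
Initially the entries in $I$ are all equal, as are those in $J$. So the average $(\bar b^1,\bar b^2)$ of $q'$ over $[1,s]$ satisfies $\max_I(A\bar b^2)_i=\min_J(A^\top\bar b^1)_j$. It is therefore the unique equilibrium of the $I\times J$ submatrix. This determines $q(s)$ for $s$ near 1. Since the initial state is arbitrary, solutions are unique for all time.

By compactness of the set of solutions, the solution on $[0,T]$ depends uniformly continuously on its initial state. Roth and Sandholm (2013, Theorem 3.2) show that the distance on $[0,T]$ from $\mathbf X^N$ to the set of all solutions vanishes in probability, uniformly in the initial state. Together these facts give $e^*_N\to0$. ∎

### 5.5 Proof of Theorem 3.5

*Step 1: The games.* Let $b=1$ if $k=1$, and otherwise let $b$ be the odd number in $\{k+1,k+2\}$. Divide $3b$ strategies into blocks $I_1,\dots,I_b$ of three, and put
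$$A_0=Q\otimes R+K\,\Gamma\otimes\mathbf 1\mathbf 1^\top .$$
The $b\times b$ matrix $Q$ has ones on the diagonal and $\frac12$ elsewhere. The matrix $\Gamma$ has $\Gamma_{j+1,j}=1$ and $\Gamma_{j,j+1}=-1$, with indices modulo $b$, and zeros elsewhere; $\Gamma=0$ if $b=1$. Thus each block is a copy of Rock-Paper-Scissors, and each block beats its predecessor by about $K$.

We first choose $K\ge5k+5$ large, and then let $A$ range over a small neighborhood of $A_0$. In particular, the entries of $A$ and $-A^\top$ are within 2 of those of $K\Gamma\otimes\mathbf 1\mathbf 1^\top$. We prove the lower bound for every such $A$. Intersecting the neighborhood with the open dense set of nondegenerate games gives the required set, which contains $A_0=R$ when $k=1$.

The matrix $A_0$ is skew-symmetric. Since $Q$ is invertible and $b$ is odd, its kernel consists of the constant vectors. So for $A$ near $A_0$, every sufficiently small pair of payoff vectors is realized, modulo constants, by a state with all coordinates at least $\eta=1/(6b)$.

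The cumulative payoffs, modulo constants, evolve autonomously. Their motion is invariant under scaling payoffs and elapsed time by a common factor, and this scaling leaves the shears unchanged. It therefore suffices to construct regular motions of the payoffs whose initial values and durations are bounded independently of $N$. A fixed rescaling makes them realizable within the horizon, and changes the clearances only by a constant factor.

*Step 2: Transmission between blocks.* For $j\le k$, Example 4.4 gives a periodic orbit of the game restricted to $I_j\times I_j$. Denote its period by $\tau_j\in[59,61]$, its base point by $\omega_j\in E$, the profile played there by $(i_j,o_j)$, its derivative over one period by $M_j$, and the dominant eigenvalue by $\lambda_j$.

Let $\pi_j\colon TX\to E$ send $\delta$ to the $I_j$-entries of $U^1(\delta)$ and $U^2(\delta)$, modulo constants. Its restriction to the subspace $TX_j$ of displacements supported on $I_j$ is an isomorphism. A shear within block $j$ adds to $\delta$ an element of $TX_j$ that depends only on $\pi_j\delta$. So the product $\Pi_j$ of the shears over one period is the identity on $\ker\pi_j$ and is conjugate to $M_j$ on $TX_j$. Hence
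$$\lambda_j^{-m}\Pi_j^m\delta\to\ell_j(\delta)f_j\qquad\text{as }m\to\infty, \tag{7}$$
where $f_j\in TX_j$ is a dominant eigenvector, and $\ell_j$ is a linear functional that factors through $\pi_j$ and has $\ell_j(f_j)=1$.

For $j<k$, let $\Theta_j$ be the product of the two shears for the switches
$$(i_j,o_j)\to(i_{j+1},o_j)\to(i_{j+1},o_{j+1}).$$
We claim that
$$\ell_{j+1}(\Theta_jf_j)\ne0. \tag{8}$$
First let $A=A_0$. Then $\pi_j$, $f_j$, and $\ell_j$ do not depend on $K$, and we can take $\pi_jf_j$ to be the same for all $j$. Since $\pi_{j+1}=\frac12\pi_j$ on $TX_j$, we have $\ell_{j+1}(f_j)=\frac12$.

Both switches have rate $\nu\ge K-2$. The vector $f_j$ sums to zero on each block, so its payoff vectors do not involve $K$. The first shear therefore changes $f_j$ by $O(1/K)$. This changes payoffs by $O(1)$, so the second shear also makes a change of $O(1/K)$. Thus $\ell_{j+1}(\Theta_jf_j)=\frac12+O(1/K)$. This proves (8) for large $K$, and by continuity for $A$ near $A_0$.

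*Step 3: A solution that visits the blocks in turn.* Let $m_1\ge\dots\ge m_k$ be large integers. We prescribe a schedule of play, and then choose initial payoffs that make it optimal.

In *stage* $j$, play follows $m_j$ periods of the $j$th periodic orbit, scaled by $1/m_j$. This takes time $\tau_j$. For $j<k$, stage $j$ is followed by *bridge* $j$, in which $(i_{j+1},o_j)$ is played for time $\kappa/m_j$, where $\kappa>0$ is a small constant.

The schedule determines all increments of the cumulative payoffs. For $j=1,\dots,k$ in turn, choose the initial payoffs on $I_j$ so that their class in $E$ is $\omega_j/m_j$ at the start of stage $j$. This leaves one additive constant per player and block. For $j=1$, choose these so that each player's largest initial payoff on $I_1$ is zero. For $j\ge2$, choose them so that

- $i_{j-1}$ and $i_j$ tie at the start of bridge $j-1$;
- $o_{j-1}$ and $o_j$ tie at its end.

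Give the unused blocks initial payoffs so low that they always trail by at least 1. All initial payoffs, and the total duration, are bounded independently of the $m_j$.

We check that this is a regular solution. Within $I_j$, the prescribed play in stage $j$ is optimal by construction. Its switches have clearance $c/m_j$ within the block, and they occur at least $c/m_j$ from both ends of the stage.

During bridge $j$, payoff differences within any block change by at most $4\kappa/m_j$. For small $\kappa$, the strategies $i_j,o_j,i_{j+1},o_{j+1}$ therefore lead their own blocks by at least $c/m_j$ throughout the bridge. Meanwhile the lead of $i_{j+1}$ over $i_j$ rises from zero, and the lead of $o_j$ over $o_{j+1}$ falls to zero, both at rates at least $K-4$.

It remains to consider, for either player, the lead of the prescribed strategy over the best strategy of another block $I_l$, $l\le k$. During stage $j$ this lead changes at a rate within 4 of $-K\Gamma_{lj}$. There are three cases.

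- If $l=j+1$, the lead falls at rate at least $K-4$ and is nonnegative at the end of the stage.
- If $l=j-1$, the lead is nonnegative at the start of the stage and rises at rate at least $K-4$.
- If $|l-j|\ge2$, then $\Gamma_{lj}=0$, because $b>k$. By the first two cases, the lead is at least $59(K-4)$ at the start of stage $l-1$ (if $l>j$) or at the end of stage $l+1$ (if $l<j$). The intervening stages change it by at most $4\cdot61k$, and the bridges by $O(K/m_k)$. So it is at least 1 throughout those stages and bridges.

The schedule is thus regular through the last switch of stage $k$. We can take clearance $c/m_1$ at the initial time, and $c/m_j$ at the switches in stage $j$ and at both ends of bridge $j$.

*Step 4: Choosing the amplitudes.* Put $\Lambda_0=1$ and $\Lambda_j=\Lambda_{j-1}\lambda_j^{m_j}$. By (7), at every switch in stage $j$ or at an end of bridge $j$,
$$\|D_i\|\le C\Lambda_j. \tag{9}$$
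At the last switch, $D_n=\Pi_k^{m_k}\Theta_{k-1}\cdots\Theta_1\Pi_1^{m_1}$. As all the $m_j$ tend to infinity, $D_n/\Lambda_k$ converges to the map
$$\delta\mapsto\ell_1(\delta)\prod_{j<k}\ell_{j+1}(\Theta_jf_j)\,f_k,$$
which is nonzero by (8). Hence $\|D_n\|\ge c\Lambda_k$ when the $m_j$ are large.

Fix a small $c_1>0$. Given $N$, define $m_1,\dots,m_k$ in turn, letting $m_j$ be the largest integer with
$$m_j\Lambda_{j-1}\lambda_j^{m_j}\le c_1N .$$
Write $\asymp$ for equality up to factors bounded independently of $N$. Maximality gives $\Lambda_j\asymp N/m_j$. Thus $m_1\asymp\log N$, and
$$m_{j+1}\lambda_{j+1}^{m_{j+1}}\asymp N/\Lambda_j\asymp m_j,$$
so that $m_{j+1}\asymp\log m_j$. Therefore $m_j\asymp\log^{(j)}N$, and for large $N$ these integers are large and decreasing, as Step 3 requires.

By (9), $\|D_i\|\le Cc_1N/m_j$ wherever the clearance is $c/m_j$. So (4) holds if $c_1$ is small. Finally,
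$$\frac{\|D_n\|}N\ge\frac{c\Lambda_k}N\ge\frac c{m_k}\ge\frac c{\log^{(k)}N},$$
and Proposition 4.2 completes the proof. ∎

## References

Aizenman, M. (1978). A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Mathematical Journal*, 45:809–813.

Ambrosio, L. (2004). Transport equation and Cauchy problem for BV vector fields. *Inventiones Mathematicae*, 158:227–260.

Aubin, J.-P. and Cellina, A. (1984). *Differential Inclusions*. Springer, Berlin.

Benaïm, M., Hofbauer, J., and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44:328–348.

Benaïm, M. and Weibull, J. W. (2003). Deterministic approximation of stochastic evolution in games. *Econometrica*, 71:873–903.

Bianchi, P., Hachem, W., and Salim, A. (2019). Constant step stochastic approximations involving differential inclusions: Stability, long-run convergence and applications. *Stochastics*, 91:288–320.

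Biggar, O. and Papadimitriou, C. (2026). Computing stable limit cycles of learning in games. arXiv:2602.11315.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

Bohnenblust, H. F., Karlin, S., and Shapley, L. S. (1950). Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*, pages 51–72. Princeton University Press.

Crippa, G. and De Lellis, C. (2008). Estimates and regularity results for the DiPerna-Lions flow. *Journal für die reine und angewandte Mathematik*, 616:15–46.

Gast, N. and Gaujal, B. (2012). Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation*, 69:623–642.

Gilboa, I. and Matsui, A. (1991). Social stability and equilibrium. *Econometrica*, 59:859–867.

Gorodeisky, Z. (2009). Deterministic approximation of best-response dynamics for the Matching Pennies game. *Games and Economic Behavior*, 66:191–201.

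Harris, C. (1998). On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior*, 22:238–259.

Hofbauer, J. (1995). Stability for the best response dynamics. Unpublished manuscript, University of Vienna.

Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability*, 7:49–58.

Ostrovski, G. and van Strien, S. (2011). Piecewise linear Hamiltonian flows associated to zero-sum games: Transition combinatorics and questions on ergodicity. *Regular and Chaotic Dynamics*, 16.

Roth, G. and Sandholm, W. H. (2013). Stochastic approximations with constant step size and differential inclusions. *SIAM Journal on Control and Optimization*, 51:525–555. (Numbering follows the manuscript of July 18, 2012.)

Swenson, B., Murray, R., and Kar, S. (2018). On best-response dynamics in potential games. *SIAM Journal on Control and Optimization*, 56:2734–2767.

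van Strien, S. (2011). Hamiltonian flows with random-walk behaviour originating from zero-sum games and fictitious play. *Nonlinearity*, 24:1715–1742.

van Strien, S. and Sparrow, C. (2011). Fictitious play in $3\times3$ games: Chaos and dithering behaviour. *Games and Economic Behavior*, 73:262–286.

Wojtkowski, M. (1981). A model problem with the coexistence of stochastic and integrable behaviour. *Communications in Mathematical Physics*, 80:453–464.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159:177–184.
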